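# A short convergence proof for a filter algorithm in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez and Ramírez proved the following about their filter algorithm for nonlinear semidefinite programming. Suppose that the iterates stay in a compact set whose feasible points satisfy the Mangasarian–Fromovitz condition, and that the model matrices are bounded. Then, unless the restoration phase fails, the algorithm stops at a KKT point or has a KKT accumulation point. We give a short, self-contained proof of this theorem, based on one separation argument and an induction at one fixed trust-region radius. It needs only $C^1$ data instead of $C^2$.

**Mathematical subject classification:** 90C22, 90C30, 90C55.

**Key words:** nonlinear semidefinite programming, filter methods, global convergence.

## 1 Introduction

This paper concerns the nonlinear semidefinite program

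$$\min_{x\in\mathbb R^n}\{f(x)\;;\;h(x)=0,\ G(x)\preceq 0\}. \tag{P}$$

The maps $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$ and $G:\mathbb R^n\to S^m$ are of class $C^1$ throughout. The space $S^m$ of real symmetric $m\times m$ matrices carries the inner product $A\cdot B=\operatorname{tr}(AB)$ and the semidefinite order $\preceq$.

Sequential quadratic programming (SQP) was carried over to this setting by Fares, Noll and Apkarian [3], and globalized with a merit function by Correa and Ramírez [2]. The filter of Fletcher and Leyffer [5] is an alternative to merit functions. Fletcher, Leyffer and Toint [6] proved global convergence of a trust-region filter SQP method, and Gómez and Ramírez [7] extended both the method and the proof to (P). Li and Sun [10] studied a related filter method based on successive linearization. Our subject is the main result of [7], Theorem 16 there.

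The proof in [7] follows the plan of [6] and uses nine lemmas and a corollary. Near a feasible noncritical point, it builds a step from a normal and a projected tangential component. It then locates an interval of successful radii, whose ends move with the constraint violation and with the square root of the smallest violation in the filter. This interval is used in two different subsequence arguments. Termination of the inner loop requires a further round of estimates.

Compact convergence arguments are known for other algorithms. Gonzaga, Karas and Vanti [8] and Ribeiro, Karas and Gonzaga [12] treat abstract filter methods for nonlinear programming under an efficiency condition on the step, which must then be verified for each way of computing it. Kiessling, Leyffer and Vanaret [9] streamline the analysis by replacing the filter with a funnel, and build on lemmas of [6].

We keep the algorithm of [7] and add no hypothesis. Two changes shorten the proof.

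1. **No step is constructed.** We linearize the objective together with the constraints and apply the separation theorem to the resulting system, at points that need not be feasible. This gives consistency and descent together, uniformly on a compact set (Lemma 1).
2. **One radius serves for the whole run.** If the theorem failed, an induction would show that the violations in the filter all exceed a fixed $\delta>0$, and that every iterate with violation at most $\delta$ lowers $f$ by a fixed amount (Lemma 3). The theorem, including termination of the inner loop, follows in a few lines.

The tools are classical. Lemma 1 is a variant of Robinson's stability theorem for linear inequality systems [13], and its proof ends with the usual passage from Fritz John to KKT multipliers [11]. A lower bound on the radius away from critical points is a standard device for trust-region methods [1]. The Taylor estimates, and the observation that halving cannot skip an interval $[r,2r)$, are used in [6, 7]. The fact that only finitely many filter entries can stay away from feasibility is the basic filter argument [4, 6, 8]. Our contribution is to organize the proof around the two points above, which we have not seen done elsewhere.

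Section 2 contains the notation and the separation argument. Section 3 states the algorithm, Section 4 proves the theorem, and Section 5 concludes.

## 2 Preliminaries

We write $DG(x)d=\sum_i d_i\,\partial G(x)/\partial x_i$ and denote the adjoint of this map by $DG(x)^\top$. For $A\in S^m$, $\lambda_{\max}(A)$ is the largest eigenvalue and $\|A\|_2$ is the spectral norm. Infeasibility is measured by the continuous function

$$\theta(x)=\|h(x)\|_2+\max\{0,\lambda_{\max}(G(x))\},$$

whose zeros are the feasible points of (P).

A feasible point $x$ is *critical* (a KKT point) if there are $\lambda\in\mathbb R^p$ and $Y\succeq0$ with

$$\nabla f(x)+Dh(x)^\top\lambda+DG(x)^\top Y=0,\qquad G(x)Y=0. \tag{1}$$

A feasible point $x$ satisfies the *Mangasarian–Fromovitz constraint qualification* (MFCQ) if $Dh(x)$ has full row rank and some $\bar d\in\mathbb R^n$ satisfies

$$Dh(x)\bar d=0,\qquad G(x)+DG(x)\bar d\prec0. \tag{2}$$

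We use two elementary facts about a matrix $Y\succeq0$. First, $Y\cdot A\le\lambda_{\max}(A)\operatorname{tr}Y$ for every $A\in S^m$. Second, if $A\preceq0$ and $Y\cdot A\ge0$, then $AY=0$, because $-Y\cdot A$ is the squared Frobenius norm of $(-A)^{1/2}Y^{1/2}$.

The only result we quote is the separation theorem, in the following form (see [14, Section 11]). *If a nonempty compact convex set $C$ and a nonempty closed convex cone $N$ in a Euclidean space are disjoint, then some vector $z$ satisfies $\langle z,v\rangle>0\ge\langle z,w\rangle$ for all $v\in C$ and $w\in N$.*

**Lemma 1.** *Let $K\subset\mathbb R^n$ be a compact set that contains no critical point and whose feasible points satisfy MFCQ. Then there is $\epsilon>0$ with the following property. Whenever $x\in K$, $0<r\le1$ and $\theta(x)\le\epsilon r$, some $s$ with $\|s\|_\infty\le r$ satisfies*

$$\nabla f(x)^\top s+\epsilon r\le0,\qquad h(x)+Dh(x)s=0,\qquad G(x)+DG(x)s\preceq0. \tag{3}$$

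**Proof.** Suppose that the property fails for a given $\epsilon>0$, at some $x$ and $r$. As $s$ ranges over the box $\|s\|_\infty\le r$, the triple of left-hand sides in (3) ranges over a compact convex set. This set misses the cone $\{(t,0,W):t\le0,\ W\preceq0\}$. Let $z=(\mu,\lambda,Y)\neq0$ separate the two. Then $\mu\ge0$ and $Y\succeq0$, so after scaling $z$ belongs to the compact set

$$Z=\{(\mu,\lambda,Y):\ \mu\ge0,\ Y\succeq0,\ \mu+\|\lambda\|_2+\operatorname{tr}Y=1\}.$$

Consider the following continuous functions of $(x,z)$:

$$g=\mu\nabla f(x)+Dh(x)^\top\lambda+DG(x)^\top Y,\qquad c=\lambda^\top h(x)+Y\cdot G(x).$$

Separation says that $\mu\epsilon r+c+g^\top s>0$ on the box. Minimizing over $s$ gives the first inequality in

$$r\|g\|_1<\mu\epsilon r+c\le\mu\epsilon r+(\|\lambda\|_2+\operatorname{tr}Y)\,\theta(x)\le\epsilon r.$$

Since $r\le1$ and $\mu\le1$, we obtain

$$\theta(x)\le\epsilon,\qquad\|g\|_1\le\epsilon,\qquad c\ge-\epsilon. \tag{4}$$

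If the lemma were false, (4) would have a solution in $K\times Z$ for every $\epsilon>0$. By compactness it would have a solution $(x,z)$ for $\epsilon=0$. For this solution $x$ is feasible, $g=0$ and $Y\cdot G(x)\ge0$. Hence $G(x)Y=0$.

If $\mu>0$, then $(\lambda/\mu,Y/\mu)$ satisfies (1), although $x\in K$ is not critical. If $\mu=0$, then with $\bar d$ from (2),

$$0=c+g^\top\bar d=Y\cdot\big(G(x)+DG(x)\bar d\big),$$

which forces $Y=0$. Then $Dh(x)^\top\lambda=0$, so $\lambda=0$, contrary to $z\in Z$. $\square$

## 3 The Filter-SDP Algorithm

We now recall the algorithm of [7]. Its parameters are $0<\gamma<\beta<1$, $0<\sigma<1$, $0<\bar\rho<\rho^{\max}$ and $u>0$. For an iterate $x_k$, put $\theta_k=\theta(x_k)$ and $f_k=f(x_k)$. A matrix $B_k\in S^n$, possibly indefinite, defines the model

$$q_k(d)=\nabla f(x_k)^\top d+\tfrac12d^\top B_kd$$

and the subproblem

$$QP(x_k,\rho):\quad\min_d\{q_k(d)\;;\;h(x_k)+Dh(x_k)d=0,\ \ G(x_k)+DG(x_k)d\preceq0,\ \ \|d\|_\infty\le\rho\}.$$

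A point $x$ is *acceptable* to a pair $(\theta',f')$ if

$$\theta(x)\le\beta\theta'\qquad\text{or}\qquad f(x)+\gamma\theta(x)\le f'. \tag{5}$$

A *filter* is a finite set of pairs. A point is acceptable to a filter if it is acceptable to each of its pairs.

**Filter-SDP Algorithm**

**Step 0.** Set $k=1$ and $\mathcal F=\{(u,-\infty)\}$.

**Step 1** (restoration). Look for a point $x_k$ acceptable to $\mathcal F$ and a radius $\rho\in[\bar\rho,\rho^{\max}]$ for which $QP(x_k,\rho)$ is feasible. Continue at Step 3.

**Step 2.** If $QP(x_k,\rho)$ is infeasible, add $(\theta_k,f_k)$ to $\mathcal F$, increase $k$ by one and return to Step 1.

**Step 3.** Stop if $d=0$ is a KKT point of $QP(x_k,\rho)$. Otherwise take a global minimizer $d$ of this subproblem.

**Step 4.** If $x_k+d$ is not acceptable to $\mathcal F\cup\{(\theta_k,f_k)\}$, halve $\rho$ and return to Step 2.

**Step 5.** If $q_k(d)<0$ and $f(x_k+d)>f_k+\sigma q_k(d)$, halve $\rho$ and return to Step 2.

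**Step 6.** If $q_k(d)\ge0$, add $(\theta_k,f_k)$ to $\mathcal F$.

**Step 7.** Set $x_{k+1}=x_k+d$, increase $k$ by one, choose $\rho\in[\bar\rho,\rho^{\max}]$ and return to Step 2.

In [7], adding a pair also deletes the older pairs that are at least as large in both components. By (5), this changes no acceptance test, so we retain them. The requirement $d\ne0$ made there in Step 3 holds automatically under the hypotheses below (Remark 5).

Iteration $k$ is of *$\theta$-type* if it adds $(\theta_k,f_k)$ to the filter. It is of *$f$-type* if it reaches Step 7 without doing so. Three properties can be read off the algorithm.

**(F1)** If iteration $k$ is of $\theta$-type, every later iterate is acceptable to $(\theta_k,f_k)$. This is enforced by Steps 1 and 4.

**(F2)** If iteration $k$ is of $f$-type with step $d$, then $x_{k+1}$ is acceptable to $(\theta_k,f_k)$ and $f_{k+1}\le f_k+\sigma q_k(d)<f_k$. This is enforced by Steps 4–6.

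**(F3)** The algorithm stops in Step 3 at $x_k$ if and only if $x_k$ is critical. Indeed, the trust-region constraint is inactive at $d=0$, so feasibility and the KKT conditions of $QP(x_k,\rho)$ at $0$ are those of (P) at $x_k$.

## 4 Convergence results

We work under the hypotheses of [7], denoted collectively by (H):

(i) All iterates $x_k$ belong to a nonempty compact set $X$.

(ii) Every feasible point in $X$ satisfies MFCQ.

(iii) For some $M>0$, we have $\|B_k\|_2\le M$ for all $k$.

The first lemma bounds the linearization error.

**Lemma 2.** *Under (H), there is a function $\omega$ with $\omega(\rho)=o(\rho)$ as $\rho\downarrow0$ such that, for all $k$ and $\rho>0$, every feasible point $d$ of $QP(x_k,\rho)$ satisfies*

$$\tfrac12|d^\top B_kd|\le\omega(\rho),\qquad\theta(x_k+d)\le\omega(\rho),$$

$$f(x_k+d)+\theta(x_k+d)\le f_k+q_k(d)+\omega(\rho).$$

**Proof.** For $F\in\{f,h,G\}$, let $R_F=F(x+d)-F(x)-DF(x)d$, and set

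$$\omega(\rho)=\tfrac12nM\rho^2+\max\{|R_f|+\|R_h\|_2+\|R_G\|_2:\ x\in X,\ \|d\|_\infty\le\rho\}.$$

The derivatives are uniformly continuous on compact sets, so $\omega(\rho)=o(\rho)$. For $x=x_k$ and a feasible $d$, we have

$$h(x_k+d)=R_h,\qquad G(x_k+d)\preceq R_G,\qquad f(x_k+d)=f_k+q_k(d)-\tfrac12d^\top B_kd+R_f.$$

Together with $|d^\top B_kd|\le nM\rho^2$, these give the three bounds. $\square$

The next lemma is the core of the proof. The set of iterates in it may be finite or infinite.

**Lemma 3.** *Assume (H), and suppose that the closure $K$ of the set of iterates contains no critical point. Then there is $\delta>0$ such that every iteration $k$ with $\theta_k\le\delta$ ends, is of $f$-type, and satisfies $f_{k+1}\le f_k-\sigma\delta$.*

**Proof.** Take $\epsilon$ from Lemma 1, applied to $K\subset X$. Since $\omega(2r)=o(r)$, we can fix $r\in(0,\min\{1,\bar\rho\}]$ so small that

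$$\delta:=\tfrac12\epsilon r<u\qquad\text{and}\qquad\omega(2r)\le\min\{\beta,1-\sigma\}\,\delta. \tag{6}$$

We argue by induction on $k$. Suppose that the claim holds for all earlier iterations, and let $\theta_k\le\delta$. No earlier iterate with $\theta_j\le\delta$ has entered the filter, and $u>\delta$. Hence *every pair in the current filter has first component greater than $\delta$.*

*Radii $\rho\ge r$ give model decrease.* Since $\theta_k\le\epsilon r$, Lemma 1 supplies a vector $s$ that is feasible for $QP(x_k,\rho)$ for every $\rho\ge r$. By Lemma 2 and (6), it satisfies $q_k(s)\le-\epsilon r+\omega(2r)\le-\delta$. So, as long as $\rho\ge r$, the iteration does not exit at Step 2. It does not stop at Step 3 either, by (F3), and the minimizer chosen there satisfies

$$q_k(d)\le-\delta. \tag{7}$$

*Radii $\rho\in[r,2r)$ are accepted.* For such a radius, $d$ is also feasible for $QP(x_k,2r)$. Lemma 2 and (6) give $\theta(x_k+d)\le\beta\delta$, so $x_k+d$ is acceptable to the current filter. Using also $\gamma<1$ and (7), we get

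$$f(x_k+d)+\gamma\theta(x_k+d)\le f_k+q_k(d)+(1-\sigma)\delta\le f_k+\sigma q_k(d)<f_k.$$

Thus $x_k+d$ is acceptable to $(\theta_k,f_k)$ as well, and neither Step 4 nor Step 5 rejects it.

The radius starts at a value at least $\bar\rho\ge r$, and halving cannot skip $[r,2r)$. A step is therefore accepted at some $\rho\ge r$. By (7), the iteration is of $f$-type, and (F2) gives $f_{k+1}\le f_k-\sigma\delta$. $\square$

We can now prove the theorem of Gómez and Ramírez [7, Theorem 16].

**Theorem 4.** *Let $f$, $h$ and $G$ be of class $C^1$. Every run of the Filter-SDP algorithm that satisfies (H) has one of the following outcomes.*

1. *The restoration phase does not find a point and a radius as required in Step 1.*
2. *The algorithm stops in Step 3, with $d=0$ a KKT point of $QP(x_k,\rho)$ and $x_k$ a critical point of (P).*
3. *The sequence $\{x_k\}$ is infinite, and one of its accumulation points is a critical point of (P).*

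**Proof.** Suppose that none of these occurs. By (F3), no iterate is critical. The closure of the set of iterates consists of the iterates and their accumulation points, so it contains no critical point. Let $\delta$ be given by Lemma 3.

*Every iteration ends.* Otherwise, for some fixed $k$, the subproblems $QP(x_k,\rho)$ have feasible points $d$ for arbitrarily small $\rho$. Letting $\rho\to0$ in $\theta(x_k+d)\le\omega(\rho)$ gives $\theta_k=0$. But then iteration $k$ ends, by Lemma 3. So the sequence $\{x_k\}$ is infinite.

*Only finitely many iterations are of $\theta$-type.* Their pairs $(\theta_k,f_k)$ are bounded by (i), and $\theta_k>\delta$ by Lemma 3. If there were infinitely many, two of them, $k<l$, would satisfy

$$|\theta_l-\theta_k|<(1-\beta)\delta,\qquad|f_l-f_k|<\gamma\delta.$$

Then $\theta_l>\beta\theta_k$ and $f_l+\gamma\theta_l>f_k$, contrary to (F1).

*The remaining iterations give a contradiction.* By (F2), the bounded sequence $\{f_k\}$ is eventually decreasing. So for all large $k$, iteration $k$ is of $f$-type and

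$$f_k-f_{k+1}<\min\{\sigma,\gamma\}\,\delta. \tag{8}$$

Lemma 3 and (8) force $\theta_k>\delta$ for all large $k$. Using (8) again, we get $f_{k+1}+\gamma\theta_{k+1}>f_k$. Since $x_{k+1}$ is acceptable to $(\theta_k,f_k)$, it follows that $\theta_{k+1}\le\beta\theta_k$ for all large $k$. Hence $\theta_k\to0$, which contradicts $\theta_k>\delta$. $\square$

**Remark 5.** Under (H), the minimizer taken in Step 3 is never zero. If $0$ is feasible for $QP(x_k,\rho)$ and the algorithm does not stop, then $x_k$ is feasible and not critical. Lemma 1 with $K=\{x_k\}$ gives a solution $s$ of (3). For small $t>0$, the vector $ts$ is feasible for the subproblem by convexity, and $q_k(ts)<0$.

**Remark 6.** The proof also covers the inexact steps suggested in [7, Remark 17]. Fix $\eta\in(0,1]$. Let Step 3 return any feasible $d$, subject to $q_k(d)\le\eta v$ whenever the optimal value $v$ of the subproblem is negative. Put $\delta=\frac12\eta\epsilon r$ in (6). In the proof of Lemma 3 we then have $v\le q_k(s)\le-\frac12\epsilon r$ for $\rho\ge r$, so (7) still holds. The proof of Theorem 4 uses the optimality of $d$ nowhere else.

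## 5 Conclusions

Under hypotheses (H), global convergence of the Filter-SDP algorithm follows from one separation argument, a first-order Taylor bound and one induction. The proof needs no kernel reduction, Debreu's lemma, pseudoinverse or decomposition of the step. It does not track the smallest violation in the filter, and the acceptance tests are verified only once.

As in [7], the theorem provides one critical accumulation point when the run is infinite. It makes no claim about the other accumulation points or about the success of the restoration phase.
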